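# Exact limits of time series kriging with a finite discrete spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite discrete spectrum linear regression models (FDSLRMs) consist of a trend, finitely many random sinusoids and white noise. We determine how well kriging with a stationary FDSLRM can forecast an arbitrary stationary series with a spectral density, when all frequencies and variances are chosen optimally. With $n$ observations and $\alpha n$ components, we find the exact limit of the best mean squared error over a growing range of forecast origins, at every horizon. One step ahead the limit is a water-filling formula that interpolates between the variance and Kolmogorov's formula. Thus $o(n)$ components asymptotically never beat the mean, and efficiency for an ARMA series other than white noise requires asymptotically one component per observation. Two steps ahead, $o(n)$ components can beat the mean exactly when the lag-one autocorrelation exceeds $1/2$ in modulus. For bounded densities we also characterize when the water-filling formula holds at a single prescribed origin.

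## 1 Introduction

Anyone who bases decisions on a forecasting method wants to know how accurate it can be. Time series kriging describes the data by a regression model and forecasts by that model's best linear unbiased predictor (BLUP). Hančová, Vozáriková, Gajdoš and Hanč [1] develop it, as an alternative to Box–Jenkins forecasting, for the FDSLRMs of Štulajter [2, 3]. They motivate this class by its ability to approximate any stationary series, and they study the estimation of its variances. This leaves a prior question: how good are the forecasts under the best possible choice of frequencies and variances?

We consider *stationary FDSLRMs*

$$X(t)=\sum_{i=1}^k\beta_iF_i(t)+\sum_j\big(Y_j\cos\omega_jt+Y_j'\sin\omega_jt\big)+w(t),\tag{1}$$

where

- the $F_i$ span the solutions of $Q(B)F=0$, with $B$ the backshift and $Q$ a real polynomial of degree $k$ whose roots lie on the unit circle, so polynomial and seasonal trends are allowed;
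- the $\omega_j\in[0,\pi]$ are finitely many distinct frequencies, with no separation or grid assumed;
- $Y_j,Y_j'$ have mean zero and a common variance $\sigma_j^2>0$, and all amplitudes are uncorrelated;
- $w$ is white noise of variance $\sigma_0^2>0$, uncorrelated with the amplitudes.

The *size* of the model is $p=k+l$, where $l$ counts the sines and cosines that do not vanish on $\mathbb Z$.

Model (1) is only a working model. The observed series is any real, weakly stationary, zero-mean series with spectral density $f\not\equiv0$ and autocovariances $\gamma_j$. Adding a mean from the trend space changes nothing. We write $e_{n,h}$ for the true mean squared error (MSE) of the model's BLUP of $X(n+h)$ from $X(1),\dots,X(n)$, and call $n$ the *origin*. Our goal is to minimize this error over all models of a given size.

Section 2 reviews related work and puts the problem in spectral form. Section 3 gives the main theorem and its explicit cases. Section 4 treats a prescribed origin, and orthogonal and estimated models. Section 5 contains an example, and Section 6 concludes. The proofs of the theorems are in the Appendix.

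Throughout, $m$ is normalized arc length on the unit circle $\mathbb T$, and $|E|=m(E)$. Unmarked integrals are taken with respect to $m$. We write $\hat\mu(j)=\int\bar z^j\,d\mu$, so that $\gamma_j=\hat f(j)$. "Even" means invariant under $z\mapsto\bar z$.

## 2 Theoretical bases for FDSLRM kriging

By Carathéodory's theorem, every stationary covariance of the form "finite rank plus white noise" arises from (1). The class therefore includes one-dimensional sparse spectrum Gaussian processes [4] and random Fourier features in sine–cosine form [5], sampled at equal time steps.

For a correctly specified FDSLRM, the MSE of the BLUP was studied in [3]. Recent work bounds filtering and extrapolation errors for sums of sinusoids with arbitrary frequencies [6, 7]. There the sinusoids are the signal, whereas here they have to imitate a continuous spectrum.

The closest earlier results measure low-rank approximations by Kullback–Leibler divergence: see Tipping and Bishop [8], Stein [9], and Burt, Rasmussen and van der Wilk [10]. Formula (4) below is the spectral counterpart of the optimal likelihood in [8, 9], which keeps the leading eigenvalues and averages the others.

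Such results concern the whole sample, and a bound on the rank cannot control a particular forecast. Indeed, any weights $c\in\mathbb R^n$ are the BLUP weights for the nonstationary covariance $I+vv'$ with $v=(c',1+\|c\|^2)'$. We must show that a stationary model cannot concentrate its components on the times being forecast, even by clustering frequencies and inflating variances.

Our tool is the theory of orthogonal polynomials on the unit circle [11]. After division by $\sigma_0^2$, the random part of (1) has spectral measure

$$\mu=m+\nu,$$

where $\nu$ is an even positive measure with $l$ atoms. The BLUP error is $A(B)X(n+h)$, where the *error filter* $A$ minimizes $\int|A|^2d\mu$ subject to

$$\deg A\le n+h-1,\qquad A\equiv1\pmod{z^h},\qquad Q\mid A.$$

Consequently

$$e_{n,h}=\int|A|^2f.\tag{2}$$

The asymptotic theorems of Szegő [11] and of Máté, Nevai and Totik [12] concern a fixed measure. Here $\nu$ may change arbitrarily with $n$. From that theory we take the Bernstein–Szegő identity. We combine it with the Christoffel function of the atoms, which Ostrovskii [6] used to construct reproducing filters.

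## 3 The forecasting limit

### 3.1 Definition and general form

For a finite even positive measure $\tau$ put

$$D_\tau(z)=\exp\Big(\tfrac12\hat\tau(0)+\sum_{j\ge1}\hat\tau(j)z^j\Big).$$

Let $[D]_h$ denote the Taylor polynomial of $D$ of degree $h-1$. When $\tau=\log g\,dm$ we write $D_g$. This is the spectral factor of $g$, with $|D_g|^2=g$ on $\mathbb T$.

The Wiener–Kolmogorov predictor for a working density $g$ has error filter $[D_g]_h/D_g$. Its true MSE is

$$J_h(g)=\int\big|[D_g]_h\big|^2\frac fg .$$

For $0<\alpha\le1$, let $\mathcal G_\alpha$ be the set of even $g\ge1$ with $\log g\in L^1$ and $|\{g>1\}|\le\alpha$. Define

$$R_h(\alpha)=\inf_{g\in\mathcal G_\alpha}J_h(g).$$

**Theorem 1 (the limit of FDSLRM kriging).** *Fix $f$, $h\ge1$ and $0<\alpha\le1$.*

1. *For each $\varepsilon>0$ there is $K=K(f,h,\alpha,\varepsilon)$ such that every model (1), of any size $p$, satisfies $e_{n,h}\ge R_h(\alpha)-\varepsilon$ at all origins $n\ge p/\alpha$, with at most $K$ exceptions.*
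2. *If $T_n=o(n)$, there are models of size at most $\alpha n$ for which $e_{n',h}\to R_h(\alpha)$, uniformly over $n\le n'\le n+T_n$.*

*Consequently, if $T_n\to\infty$, however slowly, and $T_n=o(n)$, then*

$$\lim_{n\to\infty}\ \inf_{\text{size}\,\le\,\alpha n}\ \frac1{T_n}\sum_{n'=n}^{n+T_n-1}e_{n',h}=R_h(\alpha).\tag{3}$$

*Proof.* See the Appendix.

**Remark 1.** Part 1 also holds for a series with mixed spectrum, with $f$ the density of its absolutely continuous part, because the singular part only adds to (2). If the series really consists of sinusoids and white noise, the bound is just the noise variance.

### 3.2 Explicit forms

For $0<\alpha<1$, let $E$ be an even set of measure $\alpha$ on which $f$ takes its largest values. Let

$$\lambda=\frac1{1-\alpha}\int_{E^c}f$$

be the mean of the remaining spectrum.

**Theorem 2 (water-filling and sparse models).**

1. *For $0<\alpha<1$,*
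$$R_1(\alpha)=\lambda^{1-\alpha}\exp\int_E\log f.\tag{4}$$
2. *As $\alpha\downarrow0$, $R_h(\alpha)$ tends to $R_h(0+)=\inf_\tau\int|[D_\tau]_h|^2f$. In particular, with $r=|\gamma_1|/\gamma_0$,*
$$R_1(0+)=\gamma_0,\qquad R_2(0+)=\begin{cases}\gamma_0,&r\le1/2,\\ 2(1-r)e^{2r-1}\gamma_0,&r>1/2.\end{cases}\tag{5}$$

*Proof.* See the Appendix.

The best linear one-step error is $\exp\int\log f$, by Kolmogorov's formula. When it is positive, Jensen's inequality shows that (4) equals it only if $f$ is constant on $E^c$. For an ARMA series other than white noise, no $\alpha<1$ therefore gives an efficient forecast.

**Remark 2.** Up to smoothing, the optimal one-step model has $\sigma_0^2=\lambda$. It uses the frequencies $2\pi j/S$ lying in $E$, with $S$ slightly larger than $n$, and the variances $\sigma_j^2=2(f(e^{i\omega_j})-\lambda)/S$. This has the form of the likelihood solution in [1], with $f$ in place of the periodogram and a slightly finer grid. Proposition 1 shows that the change of grid matters.

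## 4 Forecasts from a prescribed origin

### 4.1 General case

Theorem 1 permits a bounded number of exceptional origins. We now ask whether a model can profit from placing one exactly where the forecast is made. Let $e_n^*(p)$ be the infimum of $e_{n,1}$ over models of size at most $p$.

**Theorem 3 (a single origin).** *Let $0<\alpha<1$.*

1. *If $p_n=o(n)$, then $e_n^*(p_n)\to\gamma_0$.*
2. *If $f\ge\lambda/2$ almost everywhere, then $e_n^*(\alpha n)\to R_1(\alpha)$.*
3. *If $f$ is bounded and $f<\lambda/2$ on a set of positive measure, then $\limsup e_n^*(\alpha n)<R_1(\alpha)$.*

*Proof.* See the Appendix.

Part 3 shows that the exceptions in Theorem 1 cannot be removed.

### 4.2 Orthogonal and estimated FDSLRMs

Two elementary bounds relate these results to the procedures of [1].

**Proposition 1 (Fourier frequencies).** *Suppose the trend and the random part of (1) consist of sinusoids with frequencies $2\pi j/n$. Then $e_{n,1}\ge(\gamma_0-\gamma_n)/2$, whatever the size of the model.*

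*Proof.* The forecast of $X(n+1)$ is the fitted value at time 1. The smoother is a symmetric circulant matrix with diagonal entry $c\ge0$, so

$$A(z)-z^nA(1/z)=(1+c)(1-z^n).$$

Both terms on the left have squared $L^2(f)$ norm $e_{n,1}$. Hence $4e_{n,1}\ge\int|1-z^n|^2f=2(\gamma_0-\gamma_n)$. ∎

The next bound is a rank argument in the spirit of [9]. It covers every estimator in [1], but needs a test period much longer than the size of the model.

**Proposition 2 (estimated models).** *Let the series be Gaussian, with $f$ bounded and $\log f\in L^1$. From $X(1),\dots,X(n)$ choose, in any way, a model with white noise and at most $p$ arbitrary fixed or random regressors, its trend having full rank on this sample. Use it at the next $T$ origins. If $T\to\infty$ and $p=o(T)$, the average one-step MSE is at least $\gamma_0-o(1)$.*

*Proof.* Normalize $\sigma_0^2=1$. Let $Z$ be the vector of errors in predicting the $T$ new values from the first $n$. Its working covariance is $I+U$, with $U\succeq0$ of rank at most $p$.

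The one-step errors arise from $Z$ by Gram–Schmidt orthogonalization, and their working variances are at least 1. Their sum of squares is therefore at least $Z'(I+U)^{-1}Z$.

Given the first $n$ values, this has expectation at least $\operatorname{tr}C-p\|C\|$, where $C$ is the true conditional covariance of the new values. We have $\|C\|\le\|f\|_\infty$. Also $C_{jj}$ is at least the optimal $j$-step error from the infinite past, which tends to $\gamma_0$. ∎

## 5 Application to an autoregressive example

Take $X(t)=0.9X(t-1)+\epsilon(t)$ with unit innovation variance. Then $E=\{e^{i\theta}:|\theta|\le\pi\alpha\}$, and (4) gives the following values.

| components per observation $\alpha$ | $0+$ | 0.02 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| best one-step MSE $R_1(\alpha)$ | 5.26 | 3.77 | 1.66 | 1.13 | 1.01 |

The autoregressive predictor attains MSE 1 with a single coefficient. By (5), $R_2(0+)\approx2.34$, against the optimal two-step error 1.81. So sparse FDSLRMs can forecast this series much better two steps ahead than one step ahead.

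## 6 Conclusions

In forecasting, the best stationary FDSLRM with $\alpha n$ components performs like the best continuous spectrum that rises above a flat floor on a fraction $\alpha$ of the frequencies. Irregular or clustered frequencies and unbounded variances do not improve on this limit. Parsimonious FDSLRMs can capture spectral lines, but one step ahead they extract nothing from a continuous spectrum.

The exact limits concern models chosen independently of the series being forecast, with equal variances within each sine–cosine pair. Outside that class we have only Proposition 2. The value of the single-origin limit in case 3 of Theorem 3 remains open.

## Appendix

### Removing the trend

Split each root $\zeta$ of $Q$ of multiplicity $s$ into the points $\zeta e^{i\delta(j-(s+1)/2)}$, $1\le j\le s$. This gives a real polynomial $Q_\delta$ with simple roots. For fixed $n\ge k$, the error filter is $Q_\delta$ times the solution of a positive definite quadratic problem that depends continuously on $\delta$.

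The constraint $Q_\delta\mid A$ is in turn the limit of placing equal atoms at the roots of $Q_\delta$ and letting their mass tend to infinity. So, at any finite set of origins, the errors of a model are limits of the errors of trend-free models of no larger size. It suffices to prove the lower bounds for $k=0$, which we assume from now on.

### Orthogonal polynomials

Let $A_N$ be the one-step error filter at origin $N$, and put

$$s_N^2=\int|A_N|^2d\mu,\qquad P_N=A_N/s_N,\qquad \tilde P_N(z)=z^{N+1}P_N(1/z),\qquad b_N=\tilde P_N/P_N.$$

Since $\mu\ge m$, we have $s_N\ge1$ and $\int|P_N|^2\le1$. We use three classical facts [11, Sections 1.5, 1.7 and 2.2].

**(F1) Bernstein–Szegő identity.** $P_N$ has no zeros in the closed disc, and $b_N$ is a Blaschke product of degree $N+1$. The measures $\mu$ and $|P_N|^{-2}dm$ agree on trigonometric polynomials of degree at most $N$.

**(F2) Levinson recursion.** There are $\kappa_N\in(-1,1)$ with
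$$A_N=A_{N-1}(1-\kappa_Nb_{N-1}),\qquad s_N^2=s_{N-1}^2(1-\kappa_N^2),\qquad b_N=z\,\frac{b_{N-1}-\kappa_N}{1-\kappa_Nb_{N-1}}.$$

**(F3) Christoffel–Darboux formula.** Let $K_N(z)=\max\{|q(z)|^2:\deg q\le N,\ \int|q|^2d\mu=1\}$. Then $|P_N|^2-|\tilde P_N|^2=(1-|z|^2)K_N$ in the disc, and $K_N=|P_N|^2|b_N'|$ on $\mathbb T$.

For horizon $h$ put $N=n+h-1$. In $L^2(\mu)$, the polynomial $z^jP_{N-j}$ is orthogonal to $z^{j+1},\dots,z^N$. Hence the $h$-step error filter is

$$A=\sum_{j<h}c_jz^jP_{N-j},\tag{6}$$

where the $c_j$ solve the triangular system $A\equiv1\pmod{z^h}$.

The number of atoms enters the lower bounds only through the following lemma.

**Lemma 1.** *Let $d=N-\lfloor\sqrt N\rfloor$. There is an even function $W$ on $\mathbb T$ such that*

$$0\le W\le1,\qquad \int W\ge1-\frac l{d+1},\qquad (d+1)W\le|P_N|^2|b_N'|,$$

*and, for every trigonometric polynomial $\psi$ of degree at most $\sqrt N$,*

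$$\int\psi\,W|P_N|^{-2}=\int\psi\,W.\tag{7}$$

*Proof.* Let $V$ be the space of polynomials of degree at most $d$ that vanish at the atoms. Take a basis $(q_i)$ of $V$ that is orthonormal in $L^2(m)$, and set $W=(d+1)^{-1}\sum|q_i|^2$. Then $\int W=\dim V/(d+1)$.

The number $(d+1)W(z)$ is the maximum of $|q(z)|^2$ over the unit ball of $V$. On $V$ the norms of $L^2(m)$ and $L^2(\mu)$ coincide, so this maximum is at most $\min(d+1,K_N(z))$. Finally, $\psi W$ has degree at most $N$ and vanishes at the atoms, so (F1) gives (7). ∎

### Limits of error filters

In Lemmas 2 and 3 we consider a sequence of models and degrees with $N\to\infty$ and $\limsup l/N\le\alpha$, where $\alpha\in[0,1]$. We often omit the index $N$.

**Lemma 2.** *If $|\{f>0\}|>\alpha$ and $s_N\to\infty$, then $e_{n,h}\to\infty$.*

*Proof.* Inverting (F2) expresses $zP_{j-1}$ and $z\tilde P_{j-1}$ as linear combinations of $zP_j$ and $\tilde P_j$. Thus (6) gives $A=P(u+vb)$, with polynomials $u,v$ of degree less than $h$. Moreover,

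$$s_N\le\|A\|_{L^2(\mu)}\le\|u\|_\infty+\|v\|_\infty.$$

It therefore suffices to normalize $\|u\|_\infty+\|v\|_\infty=1$ and show that $\int f|P|^2|u+vb|^2$ stays away from zero. Passing to a subsequence, we may assume $u\to u_*$ and $v\to v_*$.

Choose $c>0$ with $|\{f\ge c\}|\ge\alpha+5c$. By Lemma 1, the set $\{f\ge c,\ W\ge c\}$ has measure at least $4c-o(1)$. Remove from it the points where $|P|^2>1/c$ or $W|P|^{-2}>1/c$. Both functions have integral at most 1, so the remaining set $G$ eventually has measure at least $c$. On $G$,

$$f|P|^2\ge c^3,\qquad |b'|\ge c^2(d+1).$$

It remains to show that for some $\delta>0$ the set $G_\delta=G\cap\{|u_*+v_*b|<\delta\}$ eventually has measure at most $c/2$. This is clear if $v_*\equiv0$, since then $u_*\not\equiv0$.

Otherwise discard $\{|v_*|<\sqrt\delta\}$, whose measure tends to zero with $\delta$. Divide the rest of the circle into $J=J(\delta)$ arcs on which $u_*/v_*$ varies by at most $\sqrt\delta$. For such an arc $I$, the image $b(I\cap G_\delta)$ lies in an arc of measure at most $C\sqrt\delta$, with $C$ absolute.

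The argument of $b$ is increasing, so $b$ takes each value on $I$ at most $1+\int_I|b'|$ times. Therefore

$$\sum_I\int_{I\cap G_\delta}|b'|\le C\sqrt\delta\,(J+N+1).$$

The part of $G_\delta$ that was not discarded thus has measure at most $Cc^{-2}\sqrt\delta+o(1)$. A small $\delta$ completes the proof. ∎

**Lemma 3.** *Suppose $s_N$ is bounded. Along a subsequence, $P\to a$ and $\tilde P\to\tilde a$ locally uniformly in the disc, where $a,\tilde a\in H^2$ and $a$ has no zeros. The subsequence can be chosen so that, for some even $M\ge0$ and $0\le\rho\le1$ with $\int\rho\le\alpha$:*

1. *$\liminf\int\Psi|P|^2\ge\int\Psi M$ for every measurable $\Psi\ge0$;*
2. *$|a|^2\le1+|\tilde a|^2$ in the disc, and $M\ge|a|^2+|\tilde a|^2$ almost everywhere on $\mathbb T$;*
3. *almost everywhere on $\mathbb T$, for all $x\ge1$,*
$$xM-\log|a|^2\ge\rho(1+\log x)+(1-\rho)x.\tag{8}$$

*Proof.* Both $P$ and $\tilde P$ are bounded in $H^2$, so a subsequence converges weakly and locally uniformly. Since $P(0)=1/s_N$ stays away from zero, Hurwitz's theorem shows that $a$ has no zeros.

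We use Komlós's theorem [13]: a bounded sequence in $L^1$ has a subsequence all of whose subsequences are Cesàro convergent almost everywhere to one integrable function. Apply it to

$$|P|^2,\quad\log|P|^2,\quad W,\quad W|P|^{-2},\quad P,\quad\tilde P,\quad z^{N+1}.$$

The second sequence is bounded in $L^1$ because $\log^+|P|^2\le2|P|$ and $\int\log|P|^2=-\log s_N^2$. Call the first four limits $M$, $L$, $1-\rho$ and $H$. The last three are the weak limits $a$, $\tilde a$ and $0$. Lemma 1 gives $\int\rho\le\alpha$.

Statement 1 is Fatou's lemma, applied along a subsequence that realizes the lower limit.

Since $\mu\ge m$, we have $K_N(z)\le(1-|z|^2)^{-1}$, and (F3) gives the first half of statement 2. For the second half, expand $|P-a-z^{N+1}\overline{\tilde a}|^2\ge0$ on $\mathbb T$:

$$|P|^2\ge2\operatorname{Re}(P\bar a)+2\operatorname{Re}(\tilde P\,\overline{\tilde a})-|a|^2-|\tilde a|^2-2\operatorname{Re}(z^{N+1}\overline{a\tilde a}).$$

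Taking Cesàro limits gives $M\ge|a|^2+|\tilde a|^2$.

For statement 3 we first show that, almost everywhere,

$$H\le1-\rho,\qquad L\ge\log|a|^2.\tag{9}$$

Fatou's lemma and (7) give $\int\psi H\le\int\psi(1-\rho)$ for all trigonometric polynomials $\psi\ge0$. Translates of Fejér kernels then give the first inequality.

Next, $\log|P|^2$ is the Poisson integral of its boundary values, whose positive parts are bounded in $L^2$. By the reverse Fatou lemma, $\log|a|^2$ is at most the Poisson integral of $L$. Radial limits give the second inequality.

For $y>0$ and $x\ge1$ we have the two elementary bounds

$$xy-\log y\ge1+\log x,\qquad xy-\log y\ge(x-1)(2-1/y)+1.$$

Set $y=|P|^2$, combine them with weights $1-W$ and $W$, and take Cesàro limits:

$$xM-L\ge\rho(1+\log x)+(1-\rho)(2x-1)-(x-1)H.$$

With (9), this is (8). ∎

Call $g\in\mathcal G_\alpha$ *regular* if it is $C^\infty$ and equals 1 outside finitely many arcs of total measure less than $\alpha$.

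**Lemma 4.** *Let $\alpha>0$. Let $\tau$ be a finite even positive measure whose absolutely continuous part has density $\ell$. Let $0\le\rho\le1$ be even with $\int\rho\le\alpha$. Put $M_0=1-\rho+\rho e^{-\ell/\rho}$, with $M_0=1$ where $\rho=0$. Then there are regular $g_j\in\mathcal G_\alpha$ with*
$$J_h(g_j)\to\int|[D_\tau]_h|^2fM_0.$$

*Proof.* It suffices to make every Fourier coefficient of $\log g_j$ and of $1/g_j$ converge to that of $\tau$ and of $M_0$, respectively. Then $[D_{g_j}]_h\to[D_\tau]_h$ uniformly on $\mathbb T$, and $1/g_j\to M_0$ weak-* in $L^\infty$. By a diagonal argument, the pairs $(\tau,M_0)$ attainable in this way form a closed set under coefficientwise convergence.

Put $y=\ell/\rho$ where $\rho>0$, and $y=0$ elsewhere. Then $\tau=\rho y\,dm+\tau'$ with $\tau'\ge0$, and $M_0=1-\rho+\rho e^{-y}$. By closedness we may first truncate $y$. We may then assume that $\rho$ and $y$ are even step functions, that $\int\rho<\alpha$, and that $\tau'$ consists of finitely many atoms.

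Divide each step into $j$ equal arcs. Set $\log g_j=y$ on the middle fraction $\rho$ of each arc, and $\log g_j=0$ elsewhere. Add to $\log g_j$ the atoms of $\tau'$, each spread uniformly over a centred arc of measure $1/j$. Finally, smooth $\log g_j$ with an even nonnegative kernel of sufficiently small support. These functions have the required limits and are regular for large $j$. ∎

Taking $\tau=\log g\,dm$ and $\rho=\mathbf 1_{\{g>1\}}$ shows that $R_h(\alpha)$ is also the infimum over regular $g$.

### Proof of Theorem 1

*Part 1.* Suppose first that $|\{f>0\}|\le\alpha$. Then $g=1+tf\in\mathcal G_\alpha$ for $t>0$. Every error filter satisfies $[AD_g]_h=[D_g]_h$, so

$$J_h(g)\le t^{-1}\int|[D_g]_h|^2\le t^{-1}\int|AD_g|^2=\int|A|^2(f+1/t).$$

Letting $t\to\infty$ gives $R_h(\alpha)\le e_{n,h}$ with no exceptions.

Now let $|\{f>0\}|>\alpha$, and consider models and degrees with $l\le\alpha N$. By Lemma 2 there are $N_0$ and $S_0$ such that $e_{n,h}\ge R_h(\alpha)$ whenever $N\ge N_0$ and $s_N>S_0$.

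We claim that there is an integer $j_0$ such that $e_{n,h}\ge R_h(\alpha)-\varepsilon$ whenever

$$N\ge j_0,\qquad s_N\le S_0,\qquad |\kappa_{N-j}|\le1/j_0\quad(0\le j<j_0).$$

If not, there is a sequence with $e_{n,h}<R_h(\alpha)-\varepsilon$, $N\to\infty$, $s_N\le S_0$, and $\kappa_{N-j}\to0$ for each fixed $j$. Apply Lemma 3 to it.

Iterating (F2) gives $\limsup|b_N(z)|\le|z|^j$ for every $j$. Hence $\tilde a=0$ and $|a|\le1$. The function $a$ is zero-free with real coefficients, and $a(0)>0$. Herglotz's theorem therefore gives $a=1/D_\tau$ for an even positive measure $\tau$, whose absolutely continuous part has density $\ell=-\log|a|^2$.

In (8), take $x=e^{\ell/\rho}$ where $\rho>0$, and let $x\to\infty$ where $\rho=0$. This gives $M\ge M_0$, with $M_0$ as in Lemma 4.

By (F2), $P_{N-j}/P_N\to1$ uniformly on the closed disc for fixed $j$. The triangular system in (6) therefore converges, and $A/P_N\to[1/a]_h=[D_\tau]_h$ uniformly. Apply statement 1 of Lemma 3 with $\Psi=f\,(|[D_\tau]_h|-\delta)_+^2$, and let $\delta\downarrow0$:

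$$\liminf e_{n,h}\ge\int|[D_\tau]_h|^2fM_0\ge R_h(\alpha).$$

The last inequality is Lemma 4. This contradiction proves the claim.

To count the exceptions, fix a model. The sequence $s_N$ is nonincreasing. If it always exceeds $S_0$, only $N<N_0$ can be exceptional. Otherwise let $N_1$ be the first index with $s_{N_1}\le S_0$. Since $s_N\ge1$, (F2) gives

$$\sum_{N>N_1}\kappa_N^2\le2\log S_0.$$

So at most $2j_0^2\log S_0$ indices beyond $N_1$ have $|\kappa_N|>1/j_0$. An exceptional $N$ is either smaller than $\max(N_0,j_0)$, or lies fewer than $j_0$ steps after $N_1$ or after one of those indices. The resulting bound does not depend on the model.

*Part 2.* Fix a regular $g$ and a small $\delta>0$. Put $S=\lceil(1+\delta)n\rceil$ and

$$\nu=\frac1S\sum_{\zeta^S=1}(g(\zeta)-1)\,\delta_\zeta.$$

For large $n$ this measure has at most $\alpha n$ atoms. For $|j|<S$ we have $\hat\mu(j)=\sum_{i\in\mathbb Z}\hat g(j+iS)$. Thus $\hat\mu(j)-\hat g(j)=O(n^{-C})$ for every $C$, uniformly over $|j|\le(1+\delta/2)n$.

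The function $A^g=[D_g]_h/D_g$ is smooth on $\mathbb T$ and is congruent to 1 modulo $z^h$. It is orthogonal in $L^2(g)$ to $z^j$ for all $j\ge h$. Hence, for $n\le N\le(1+\delta/2)n$, its Taylor polynomial of degree $N$ satisfies the normal equations for $\mu$ up to $O(n^{-C})$, for every $C$.

The matrix of these equations is at least $I$. So the error filter converges to $A^g$ uniformly on $\mathbb T$ and uniformly in $N$, and its MSE tends to $J_h(g)$. A diagonal choice of $g$ proves part 2. Equation (3) follows from the two parts. ∎

### Proof of Theorem 2

Let $R^*$ denote the right side of (4), and put

$$G_+(x)=(x-1-\log x)\mathbf 1_{\{x\ge1\}},\qquad G_-(x)=(x-1-\log x)\mathbf 1_{\{x\le1\}}.$$

The function $G_+$ is nondecreasing, and $G_-$ is nonincreasing.

**Lemma 5.** *Let $\lambda,\Lambda>0$ and $x=f/\Lambda$. Let $0\le\rho\le1$ with $\int\rho\le\alpha$. Then*
$$\log\Lambda-1+\int\big[x-\rho G_+(x)\big]\ge\log R^*.$$
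*If $f\ge\lambda/2$ almost everywhere, this remains true after subtracting $\int G_-(2x)$ on the left.*

*Proof.* By the choice of $E$, $\int\rho G_+(x)\le\int_EG_+(x)$. On $E$ use

$$x-G_+(x)-G_-(2x)\ge x-G_+(x)-G_-(x)=1+\log x.$$

On $E^c$ the mean of $x$ is $t=\lambda/\Lambda$, and $t-G_-(t)\ge1+\log t$. If $f\ge\lambda/2$, then also $G_-(2x)\le G_-(t)$. In both cases the whole integral is at least

$$1+\int_E\log x+(1-\alpha)\log t=1+\log R^*-\log\Lambda.\qquad∎$$

*Part 1.* If $\lambda=0$, then $|\{f>0\}|\le\alpha$. The first step in the proof of Theorem 1 applies to every polynomial with $A(0)=1$. With Kolmogorov's formula it gives $R_1(\alpha)=0$.

Let $\lambda>0$. We have $J_1(g)=\exp(\int\log g)\int f/g$. Taking $g=f/\lambda$ on $E$ and $g=1$ elsewhere gives $J_1(g)=R^*$.

For any $g\in\mathcal G_\alpha$, put $\Lambda=\int f/g$ and $x=f/\Lambda$. Then

$$\log J_1(g)=\log\Lambda-1+\int(x/g+\log g).$$

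Since $g\ge1$, the integrand is at least $x-\mathbf 1_{\{g>1\}}G_+(x)$. Lemma 5 gives $J_1(g)\ge R^*$.

*Part 2.* Lemma 4 with $\rho=0$ gives $R_h(\alpha)\le\int|[D_\tau]_h|^2f$ for every $\tau$.

Conversely, polynomials $q$ of degree less than $h$ satisfy $\|q\|_\infty^2\le C_{f,h}\int|q|^2f$. So, uniformly over $g\in\mathcal G_\alpha$ as $\alpha\downarrow0$,

$$J_h(g)\ge\int_{\{g=1\}}|[D_g]_h|^2f\ge(1-o(1))\int|[D_g]_h|^2f.$$

This proves the formula for $R_h(0+)$.

For $h=1$ the integral equals $e^{\hat\tau(0)}\gamma_0$, with minimum $\gamma_0$. For $h=2$ it equals

$$e^{\hat\tau(0)}\big[\gamma_0(1+\hat\tau(1)^2)+2\gamma_1\hat\tau(1)\big].$$

The only constraint is $|\hat\tau(1)|\le\hat\tau(0)$. Thus $R_2(0+)=\gamma_0\min_{t\ge0}e^t(1-2rt+t^2)$. The derivative of $e^t(1-2rt+t^2)$ is $e^t(t+1)(t+1-2r)$, which gives (5). ∎

### Proof of Theorem 3

*Parts 1 and 2.* The upper bounds come from the empty model and from Theorem 1, respectively. Part 2 is then immediate if $\lambda=0$. In the remaining cases, Lemma 2 lets us assume that $s_n$ is bounded. Along the subsequence of Lemma 3,

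$$\liminf e_{n,1}\ge\Lambda/a(0)^2,\qquad\Lambda=\int fM>0.$$

We may assume $\Lambda<\infty$.

In part 1 we have $\rho=0$, so (8) gives $M\ge1$. Since $a(0)\le1$, the lower limit is at least $\gamma_0$.

In part 2 put $x=f/\Lambda$. Jensen's inequality gives

$$\log\frac\Lambda{a(0)^2}\ge\log\Lambda-1+\int\big(xM-\log|a|^2\big).$$

Where $x\ge1$, the integrand is at least $x-\rho G_+(x)$ by (8). Where $x<1$, statement 2 of Lemma 3 gives $M\ge\max(y,2y-1)$ with $y=|a|^2$, and

$$\min_{y>0}\big[x\max(y,2y-1)-\log y\big]=x-G_-(2x).$$

Lemma 5 completes the proof.

*Part 3.* Let $g=f/\lambda$ on $E$ and $g=1$ elsewhere. The set $\{f<\lambda/2\}$ lies in $E^c$, so $f$ is not constant on $E^c$. Hence $g-1$ is bounded away from zero on $E$. We perturb the working covariances at lags near $n$. Let $\xi$ be a function with real Fourier coefficients and $|\xi|\le(g-1)/2$.

*Step 1: there are models of size at most $\alpha n$ with*

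$$\sum_{j=0}^n\big|\hat\mu(j)-\hat g(j)-\hat\xi(j-n)\big|^2\to0.\tag{10}$$

By a diagonal argument, this property survives $L^2$ limits of $g$ and $\ell^2$ limits of $(\hat\xi(j))_{j\le0}$. In this step we may therefore assume that $g$ is regular and $\xi=(g-1)\eta$, with $\eta$ smooth and $|\eta|\le1/2$.

For the same reason, letting $q\to\infty$, we may replace $\eta$ by the unimodular function

$$\frac{\eta+z^q}{1+\bar\eta z^q}=\eta+(1-|\eta|^2)\sum_{i\ge1}(-\bar\eta)^{i-1}z^{iq}.$$

So assume $\eta(e^{i\theta})=e^{i\chi(\theta)}$, with $\chi'$ smooth, periodic and even.

Place an atom of mass $(g-1)/(n+\chi')$ at each solution of $z^n\eta(z)=1$. For large $n$ this gives an even positive measure $\nu$ with at most $\alpha n$ atoms. Poisson summation gives

$$\hat\nu(j)=\sum_{i\in\mathbb Z}\int(g-1)\,z^{in-j}\eta^i.$$

The terms $i=0$ and $i=1$ give the expression in (10). For the other indices and $0\le j\le n$, the phase has derivative at least $|i|n/3$ in modulus. Two integrations by parts bound those terms by $O(i^{-2}n^{-2})$. This proves (10).

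*Step 2: the limiting error.* The one-step filter has coefficient vector $x/x_0$, where

$$\Sigma_nx=\mathbf e_0,\qquad\Sigma_n=(\hat\mu(s-t))_{s,t=0}^n\succeq I.$$

Identify real $\ell^2$ with the functions in $H^2$ that have real coefficients. Put

$$\mathsf T=(\hat g(s-t))_{s,t\ge0},\qquad\Gamma=(\hat\xi(-s-t))_{s,t\ge0}.$$

Since $\langle\Gamma v,u\rangle=\int\xi uv$, the operator $\begin{pmatrix}\mathsf T&\Gamma\\\Gamma&\mathsf T\end{pmatrix}$ is bounded and at least $I$. Let $(u,v)$ solve

$$\mathsf Tu+\Gamma v=\mathbf e_0,\qquad\Gamma u+\mathsf Tv=0.\tag{11}$$

Write $[u,v]_n=(u_s+v_{n-s})_{s=0}^n$. For finitely supported $u',v'$, (10) implies

$$\big\|\Sigma_n[u',v']_n-[\mathsf Tu'+\Gamma v',\ \Gamma u'+\mathsf Tv']_n\big\|\to0.$$

Approximate $(u,v)$ by such pairs and use $\|\Sigma_n^{-1}\|\le1$. This gives $\|x-[u,v]_n\|\to0$. Since $f$ is bounded, the Riemann–Lebesgue lemma yields

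$$e_{n,1}\to u(0)^{-2}\int f\,(|u|^2+|v|^2).$$

By (11), both $gu+\bar\xi\bar v-1$ and $gv+\bar\xi\bar u$ have only negative frequencies. Multiply them by $\bar u$ and $\bar v$, respectively, and subtract. The real function $g(|u|^2-|v|^2)$ then has no positive frequencies and has mean $u(0)$, so it equals $u(0)$. As $\int f/g=\lambda$,

$$\lim e_{n,1}=\frac\lambda{u(0)}+\frac2{u(0)^2}\int f|v|^2.\tag{12}$$

*Step 3: a perturbation that lowers the error.* Let $\xi$ be any bounded function with real Fourier coefficients that vanishes off $E$. Steps 1 and 2 apply to $\varepsilon\xi$ for small $\varepsilon$. Put

$$u^\circ=\mathsf T^{-1}\mathbf e_0=\frac1{D_g(0)D_g},\qquad v^\circ=\mathsf T^{-1}\Gamma u^\circ.$$

Expanding (11) gives

$$v=-\varepsilon v^\circ+O(\varepsilon^3),\qquad u(0)=u^\circ(0)+\varepsilon^2\int g|v^\circ|^2+O(\varepsilon^4).$$

Since $\lambda/u^\circ(0)=R_1(\alpha)$, the limit (12) equals

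$$R_1(\alpha)+\frac{\varepsilon^2}{u^\circ(0)^2}\int(2f-\lambda g)|v^\circ|^2+O(\varepsilon^4).$$

As $\xi$ varies, the vectors $\Gamma u^\circ$ form a dense subspace. Indeed, if $w$ is orthogonal to all of them, then $\int\xi u^\circ w=0$ for all such $\xi$. So $w\in H^2$ vanishes on $E$, and therefore identically. The vectors $v^\circ$ are thus dense as well.

On $\{f<\lambda/2\}$ we have $g=1$ and $2f-\lambda g<0$. The outer function $\phi$ with modulus 1 there and a sufficiently small constant modulus elsewhere satisfies $\int(2f-\lambda g)|\phi|^2<0$. Choose $\xi$ with $v^\circ$ close to $\phi$, and then choose $\varepsilon$ small. The limit (12) is then below $R_1(\alpha)$. ∎

## References

1. Hančová, M., Vozáriková, G., Gajdoš, A., Hanč, J.: Estimating variances in time series linear regression models using empirical BLUPs and convex optimization. arXiv:1905.07771 (2019)
2. Štulajter, F.: *Predictions in Time Series Using Regression Models*. Springer (2002)
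3. Štulajter, F.: The MSE of the BLUP in a finite discrete spectrum LRM. Tatra Mt. Math. Publ. 26 (2003)
4. Lázaro-Gredilla, M., Quiñonero-Candela, J., Rasmussen, C.E., Figueiras-Vidal, A.R.: Sparse spectrum Gaussian process regression. J. Mach. Learn. Res. 11 (2010)
5. Rahimi, A., Recht, B.: Random features for large-scale kernel machines. Advances in Neural Information Processing Systems 20 (2007)
6. Ostrovskii, D.M.: Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383 (2024, revised 2026)
7. Zhang, R.: Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501 (2026)
8. Tipping, M.E., Bishop, C.M.: Probabilistic principal component analysis. J. R. Stat. Soc. B 61 (1999)
9. Stein, M.L.: Limitations on low rank approximations for covariance matrices of spatial data. Spatial Statistics 8 (2014)
10. Burt, D.R., Rasmussen, C.E., van der Wilk, M.: Convergence of sparse variational inference in Gaussian processes regression. J. Mach. Learn. Res. 21 (2020)
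11. Simon, B.: *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society (2005)
12. Máté, A., Nevai, P., Totik, V.: Strong and weak convergence of orthogonal polynomials. Amer. J. Math. 109 (1987)
13. Komlós, J.: A generalization of a problem of Steinhaus. Acta Math. Acad. Sci. Hungar. 18 (1967)
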